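# Domain Adaptation of Halfspaces in Time Polynomial in the Coupling Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Can source labels and unlabeled target data efficiently determine weights for features that occur only in the target? The theory of coupled subspaces answers this for linear regression, once a lossless projection has been supplied. We treat binary linear classification with no projection supplied. We assume that one halfspace labels both domains, that each unlabeled target example has two views with the same label, and that these examples connect the target to the source with conductance $\phi$. Let $k$ be the sum of the squared nonlinear canonical correlations between the views. We learn a halfspace with target error $\epsilon$ in time $\mathrm{poly}(d,k,1/\phi,1/\epsilon)$, for arbitrary finitely supported distributions on $\mathbb R^d$, with no margin or independence assumption. If $k$ is too large, the algorithm either succeeds anyway or returns an efficient test for matching the two views of an example. For statistical query algorithms, the polynomial dependence on $k$ is necessary.

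## 1 Introduction

A sentiment classifier trained on book reviews has no weight for the word *rusted*. Unlabeled kitchen reviews suggest one. Half of a review may say *a waste of money*, which the source can label, while the other half says *flimsy handle*. A second review pairs *flimsy handle* with *rusted*. If the two halves of a review agree in sentiment, labels can travel along such chains to features arbitrarily far from the source.

Blitzer, Kakade and Foster [4] formalized learning with such novel features. Their theory concerns least squares, and it assumes a projection that loses no predictive information. Their experiments, which include a classification task, estimate the projection by canonical correlation analysis (CCA) of two views. This leaves open whether a low-dimensional coupling between views suffices for an efficient algorithm to transfer a *classifier*.

The difficulty is computational. In high dimension no view appears twice, so the sample contains none of the chains above. Agreement between views is a nonconvex constraint on a halfspace. Propagating labels one step at a time calls for a learner that knows where it is right, and for halfspaces that is as hard as learning DNF formulas [16, 17].

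We show that transfer is nevertheless tractable. Suppose that a halfspace labels both domains and that the views agree. With no further condition on the (finitely supported) distributions, our algorithm fits the source and makes the views agree on nearly all target examples outside an explicit set of pairs, a set that unrelated views almost never enter (Theorem 4). If the target is connected to the source and the nonlinear CCA dimension $k$ is polynomial, this yields an accurate target halfspace in polynomial time (Theorem 5). One special case is the hidden state model that motivates CCA [1], with polynomially many states joined to the source by chains of overlaps (Corollary 6). Statistical query algorithms must pay $k^{\Omega(1)}$ (Theorem 7). So the dimension of the coupling, which controls sample size in [4], also governs computation.

The closest efficient algorithms come from co-training, where efficiency beyond conditional independence is a long-standing question [2]. They assume independence given the label [7], or weak dependence given the label together with a margin and centered data [6]. These conditions make every part of a class co-occur with every other part, so no chain is needed. Analyses that allow chains assume a learner that is never confidently wrong [3], or an oracle for a nonconvex objective [8, 13, 21]. To our knowledge, no polynomial-time guarantee covered such chains for general halfspaces and distributions.

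Our polynomial has very high degree, and we report no experiments. The result is about what can be done efficiently in principle.

## 2 Setting

A *view* is a vector in $\mathbb R^d$. The source provides labeled views drawn from $\mu_s$. The target provides unlabeled pairs $(X,X')\sim P_t$. We present the two views in random order, so $P_t$ is symmetric, with marginal $\mu_t$. Views of different kinds, such as a word and its context, occupy different blocks of coordinates. Any number of coordinates may vanish on the source.

All distributions have finite support, as they do for inputs of bounded precision. No bound depends on the size of the support. Running time counts real arithmetic operations. We write $\mu^2$ for $\mu\times\mu$.

**Assumption 1.** *(Identical Tasks, Agreeing Views) There is a halfspace $f(x)=\mathrm{sign}(\beta\cdot x)$, with $\beta\cdot x\neq0$ on both supports, such that source labels equal $f(X)$ and $f(X)=f(X')$ with probability one under $P_t$.*

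### 2.1 Coupling and Its Dimension

Our second assumption says that every set of target views is either seen in the source or paired with views outside it. It is a form of expansion [3].

**Assumption 2.** *(Coupling) There is $\phi\in(0,1]$ such that for every set $B$,*
$$P_t[X\in B,\ X'\notin B]+\mu_s(B)\ \ge\ \phi\,\mu_t(B).$$

This requires some overlap between source and target views, but almost all of the target may lie off the source support. If no positive $\phi$ works, then some $B$ of positive target mass makes the left side zero. Adding the indicator of $B$ as a novel feature, with a large weight of either sign, then gives two tasks that satisfy Assumption 1, produce identical data, and disagree on $B$.

The *coupling dimension* is
$$k=\sum_{x,x'}\frac{P_t(x,x')^2}{\mu_t(x)\mu_t(x')}.$$
It is the sum of the squared eigenvalues of the matrix $P_t(x,x')/\sqrt{\mu_t(x)\mu_t(x')}$. Their absolute values are the canonical correlations when CCA may use all functions of the views, so $k$ is a nonlinear version of the intrinsic dimension of Kakade and Foster [15]. If the views are independent given a hidden state with $\ell$ values, the matrix has rank at most $2\ell$, and $k\le2\ell$. We use $k$ only through the Cauchy–Schwarz bound
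$$P_t(\mathcal E)\le\sqrt{k\,\mu_t^2(\mathcal E)}\qquad\text{for every set of pairs }\mathcal E.\tag{1}$$

## 3 Generalization under a Learned Coupled Representation

The algorithm learns a graph that imitates the true pairs, uses it to divide the space into cells, and labels the cells by a minimum cut. Given $\epsilon\in(0,1)$, let $L=\lceil10^4d/\epsilon^2\rceil$ and $\tau=L^{-C_0}$, where $C_0$ is a large absolute constant.

First we turn labels into pairs. Add a coordinate on which $\beta$ has weight $1$, and keep writing $d$ for the dimension. The two unit vectors along it are the *anchors* $o_+$ and $o_-$. Let $P$ be the equal mixture of three distributions, each in random order: a target pair, a source pair $(X,o_{f(X)})$, and a loop at a random anchor. Both members of a pair from $P$ have the same label. The marginal $\mu$ of $P$ satisfies
$$\mu\ge\mu_t/3,\qquad\mu\ge\mu_s/6,\qquad\mu(o_\pm)\ge1/6.\tag{2}$$

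A symmetric score $c(x,x')\in[0,1]$ tries to tell true pairs from independent ones. Its residual against a scalar or vector function $\xi$ is
$$R_c(\xi)=\mathbb E_P[(1-c)\xi]-\mathbb E_{\mu^2}[c\,\xi].$$
The score defines a graph $G=\mathbf 1[c\ge1/L]$, with neighborhoods $N(z)=\{x:G(x,z)=1\}$. We test the score using three objects built from its own graph.

**Windows.** A window has one of five types. It is $\{o_+\}$, $\{o_-\}$, or $N(z_1)\cap\dots\cap N(z_j)$ for $j\in\{1,2,3\}$, where the *landmarks* $z_i$ are independent draws from $\mu$. A *random window* has a uniformly random type.

**Normalizers.** We use the Forster transform in the following form [10, Theorem 1.5, applied recursively]. Given $n\ge1$ nonzero points in $\mathbb R^d$, a randomized polynomial-time algorithm finds a subspace $V$ of some dimension $r\ge1$ containing at least $nr/d$ of them, and an isomorphism $T:V\to\mathbb R^r$. Over the points in $V$, the vectors $Tx/\|Tx\|$ have second moment matrix at least $1/(2r)$ times the identity. The output can be checked, so we may make the failure probability at most $\tau/2$.

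To build a normalizer on a window $B$, draw $O(d^2/\tau^2)$ points from $\mu$ and apply this algorithm to those in $B$. Put $\psi(x)=Tx/\|Tx\|$ on $V$ and $\psi=0$ elsewhere. If there are no such points, or the algorithm fails, put $\psi=0$.

**Tests.** Draw random windows $B,B'$, and normalizers $\psi,\psi'$ built on two further random windows, all independently. Let $\Psi=(\psi,\psi\otimes\psi)/\sqrt2$, and define $\Psi'$ likewise. The test is
$$\Xi(x,x')=\frac{G(x,x')}{L\,c(x,x')}\,1_B(x)\,1_{B'}(x')\,\Psi(x)\otimes\Psi'(x'),$$
taken to be zero where $G=0$. Its Euclidean norm is at most $1$.

Call $c$ *balanced* if $R_c(1-G)\le\tau$ and $\mathbb E\|R_c(\Xi)\|\le\tau$. For a labeling $\sigma$, let
$$\mathrm{cut}(\sigma)=\mu^2[\,G(x,x')=1,\ \sigma(x)\ne\sigma(x')\,].$$
The following lemma is the heart of the paper.

**Lemma 3.** *(Soundness) Under Assumption 1, if $c$ is balanced, then some $\pm1$ labeling $\sigma$ has $\sigma(o_\pm)=\pm1$ and $\mathrm{cut}(\sigma)\le5/L$.*

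The proof is in Appendix A, and we give the idea here. Let $A$ be a suitably rescaled copy of $\beta\cdot x$. True pairs satisfy $A(x)A(x')\ge0$. Balance passes this to $G$ only on average, so many edges of $G$ may join opposite labels. What survives is that the operator $(GA)^2$ behaves like a nonnegative matrix. On a typical neighborhood it has an approximate Perron vector $u$, and we show that $GAu$ has essentially one sign. That sign labels the neighborhood. Since each label is determined locally, errors do not accumulate along chains.

Our first theorem uses neither $\phi$ nor $k$.

**Theorem 4.** *(Agree or Match) Under Assumption 1, an algorithm using $\mathrm{poly}(d,1/\epsilon)$ samples and time outputs a classifier $g$ and a set of pairs $\mathcal E$, both computable in polynomial time, such that with probability at least $1-\epsilon$,*
$$\mu_s[g\ne f]\le\epsilon,\qquad P_t[g(X)\ne g(X')]\le\epsilon+P_t(\mathcal E),\qquad\mu_t^2(\mathcal E)\le\epsilon.$$

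*Proof.* We first find a balanced score, starting from $c=1/2$. In each round, take the function $1-G$ and $O(\tau^{-1}\log(1/\tau))$ random tests. Estimate their residuals within $\tau/8$ in norm from fresh samples. Stop if every estimate has norm at most $3\tau/8$.

Otherwise, project an offending function onto the direction of its estimate and symmetrize it in $(x,x')$. This gives $\xi$ with $|\xi|\le1$ and $R_c(\xi)\ge\tau/4$. Replace $c$ by $c+\tau\xi/8$, clipped to $[0,1]$. The loss $\mathbb E_P(1-c)^2+\mathbb E_{\mu^2}c^2$ starts at $1/2$ and falls by at least $\tau^2/16-\tau^2/32$ at each update. So there are at most $16/\tau^2$ updates.

Residuals have norm at most $2$. Hence if $\mathbb E\|R_c(\Xi)\|>\tau$, a random test has residual norm above $\tau/2$ with probability at least $\tau/4$. With polynomially many samples, the procedure therefore stops at a balanced score, except with probability $\epsilon/3$. Since $R_c(1-G)\ge(1-1/L)P[G=0]-1/L$, balance gives $P[G=0]\le3/L\le\epsilon/100$.

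Each update stores at most six landmarks, two normalizers and a vector. To evaluate $c(x,x')$, keep a table of scores for all pairs among $x$, $x'$ and the stored landmarks, and update it round by round. This takes polynomial time.

Next we form cells. Draw $z_1,\dots,z_L\sim\mu$. Each anchor is a cell by itself. Any other point goes to cell $i$ if $z_i$ is its first neighbor in the list, and to a leftover cell if it has none. Take $\sigma$ from Lemma 3. Let $g_0$ give cell $i$ the label $\sigma(z_i)$, agree with $\sigma$ on the anchors, and be $+1$ on the leftover cell.

Write $\delta(x)=\mu(N(x))$. The first neighbor of $x$, if there is one, is distributed as $\mu$ conditioned on $N(x)$. Hence
$$\delta(x)\Pr[g_0(x)\ne\sigma(x)]\le\delta(x)(1-\delta(x))^L+\mu\{y\in N(x):\sigma(y)\ne\sigma(x)\}.$$
Averaging over $x$, and counting both ends of an edge, gives $\mathbb E\,\mathrm{cut}(g_0)\le3\,\mathrm{cut}(\sigma)+2/L\le17/L$. So $\mathrm{cut}(g_0)\le51/(\epsilon L)$, except with probability $\epsilon/3$.

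Estimate the $\mu^2$-mass of the edges between each two cells, with total error at most $1/L$ and failure probability $\epsilon/3$. Let $g$ be a minimum cut separating the anchors in this weighted graph, with $g(o_\pm)=\pm1$. Then $\mathrm{cut}(g)\le53/(\epsilon L)\le\epsilon/100$.

Let $\mathcal E$ be the set of edges of $G$ that $g$ cuts. By (2), $\mu_t^2(\mathcal E)\le9\,\mathrm{cut}(g)$. Any other pair on which $g$ disagrees has $G=0$, and $P_t[G=0]\le3P[G=0]$. Finally, $g$ errs on a source point $X$ exactly when it separates $X$ from $o_{f(X)}$. By (2) this has probability at most $3P[G=0]+36\,\mathrm{cut}(g)\le\epsilon/2$. □

Our next theorem turns agreement into accuracy, and produces weights for the novel features.

**Theorem 5.** *(Generalization) Suppose Assumptions 1 and 2 hold. Given $\epsilon$, $\phi$ and $\kappa\ge1$, an algorithm using $\mathrm{poly}(d,\kappa,1/\phi,1/\epsilon)$ source labels, unlabeled target pairs and time outputs $\hat\beta$ and a polynomial-time computable set $\mathcal E$. With probability at least $1-\epsilon$, at least one of the following holds:*

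*(a) $\mu_t[\mathrm{sign}(\hat\beta\cdot X)\ne f(X)]\le\epsilon$;*

*(b) $P_t(\mathcal E)>\eta$ and $\mu_t^2(\mathcal E)\le\eta^2/\kappa$, where $\eta=\Theta\big(\epsilon^2\phi/(d\log(2/\epsilon))\big)$.*

*If $k\le\kappa$, then (b) is impossible.*

*Proof.* Choose $m=\Theta((d/\epsilon)\log(2/\epsilon))$ so that, by the VC bound, every halfspace consistent with $m$ correctly labeled target views has error at most $\epsilon$, except with probability $\epsilon/3$. Put $\eta=\epsilon\phi/(9m)$, and apply Theorem 4 with accuracy $\eta^2/\kappa$. Label $m$ fresh target views with $g$, and find a consistent $\hat\beta$ by linear programming if one exists.

Suppose the conclusions of Theorem 4 hold and (b) fails, so that $P_t(\mathcal E)\le\eta$. Let $B=\{g\ne f\}$. If exactly one view of a pair lies in $B$, then $g$ disagrees on that pair. Assumption 2 gives $\phi\,\mu_t(B)\le3\eta$, so $\mu_t(B)\le\epsilon/(3m)$. All $m$ labels are then correct except with probability $\epsilon/3$, and (a) follows. The last claim is (1). □

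The linear program makes the time of this last step polynomial in the bit length of the inputs as well. The classifier $g$ is accurate without it.

In case (b), the algorithm has found a test that accepts true pairs at least $\kappa$ times as often as unrelated ones. So the views may share any amount of information, provided that no efficient test can use it to match them in this way. This gives a computational reason for the advice that good views should share little beyond the label [18].

We briefly compare Theorem 5 with the guarantees of [4]. Both drive the target error to zero without target labels. Those guarantees extrapolate linearly, so they need no overlap between the distributions, but they require a linear conditional mean and a known lossless projection. Ours needs Assumption 2, applies to classification, and includes the cost of learning the representation. Neither contains the other.

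## 4 Scope of the Guarantee

### 4.1 Hidden State Models

Say that two distributions *$\alpha$-overlap* if their total variation distance is at most $1-\alpha$.

**Corollary 6.** *(Hidden States) Suppose Assumption 1 holds, and that before their order is randomized the target views are independent given a hidden state, each value of which has probability at least $\alpha$. Join two states if a view distribution of one $\alpha$-overlaps a view distribution of the other. Join a state to the source if one of its view distributions $\alpha$-overlaps $\mu_s$. If every state has a path to the source, then a halfspace with target error $\epsilon$ can be learned, with probability $1-\epsilon$, in time $\mathrm{poly}(d,1/\alpha,1/\epsilon)$.*

*Proof.* We have $k\le2/\alpha$, so it suffices to verify Assumption 2 with $\phi=\alpha^2/6$. Fix $B$. Let state $h$ have probability $\pi_h$, and let its two view distributions give $B$ masses $a_h$ and $b_h$. With $\delta_h=a_h(1-b_h)+b_h(1-a_h)$, we have $P_t[X\in B,X'\notin B]=\frac12\sum_h\pi_h\delta_h$. We are done if some $\delta_h\ge\alpha/3$ or if $\mu_s(B)\ge\alpha/3$.

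Otherwise, since $\delta_h$ bounds $\min(a_h,1-a_h)$, $\min(b_h,1-b_h)$ and $|a_h-b_h|$, the numbers $a_h,b_h$ are both at most $\delta_h$ or both at least $1-\delta_h$. Overlap forces the first alternative next to the source, and then along every path. So $\mu_t(B)\le\sum_h\pi_h\delta_h$. □

The view distributions are arbitrary, the states need not be identifiable, and the paths may have any length.

### 4.2 Role of the Assumptions

Theorem 4 tolerates a little noise. If source labels are wrong, or views disagree, with probability at most $\tau$, then Lemma 8(i) below acquires an extra error of at most $2L\tau$, and the proof goes through. Several classes can be handled one at a time if each is linearly separable from the rest.

The dependence on $k$ cannot be removed by algorithms of our kind. A *statistical query* of tolerance $\gamma$ returns the mean of a $[-1,1]$-valued function to within $\gamma$. Our algorithm samples single views, but it uses target pairs only through such queries.

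**Theorem 7.** *(Necessity of Low Dimension) For odd $n$ there is a family of tasks in dimension $n+2$ satisfying Assumptions 1 and 2, with $\phi=1/(8(n+2))$ and $k\le(n+2)2^n$. All have the same labeled source and the same $\mu_t$. Suppose an algorithm knows these and makes at most $(4/3)^{n/4}$ queries to $P_t$, of tolerance $(3/4)^{n/4}$. For a random task and suitable valid answers, its target error is at least $1/(4(n+2))$ with probability $1-O(1/n)$.*

Thus no such algorithm has both query count and inverse tolerance bounded by $k^{o(1)}\mathrm{poly}(d,1/\phi,1/\epsilon)$. The construction hides a gap at high frequencies, in the spirit of [9].

*Proof.* Fix $w\in\{\pm1\}^n$ and let $t(x)=(n+w\cdot x)/2$. A state is a pair $(x,j)\in\{\pm1\}^n\times\{0,\dots,n+1\}$. Its feature vector is $(x,j,1)$, except that $x$ is replaced by $0$ when $j\in\{0,n+1\}$. The source is uniform on these two end points. The weights $\beta=(w/2,-1,(n+1)/2)$ label a state positive exactly when $j\le t(x)$.

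Let $\varphi(a)$ be the average of $\cos\omega a$ over $\omega\in[\pi/3,2\pi/3]$. Then $\varphi(0)=1$, and for nonzero integers $a$,
$$\varphi(a)=\frac6{\pi a}\cos\frac{\pi a}2\,\sin\frac{\pi a}6\le\frac12.$$
The first view is a uniform state. The second is one step of the walk that moves between $(x,j)$ and $(x,j+1)$, in either direction, with probability $(1-\varphi(t(x)-j))/4$, and otherwise stays put.

The move that would change the label has probability zero, and every other move has probability at least $1/8$. If $B$ contains a source point, then $\mu_s(B)\ge1/2$. If not, each $x$ represented in $B$ contributes at most $2^{-n}$ to $\mu_t(B)$, and at least $2^{-n}/(8(n+2))$ to the probability of leaving $B$. This gives $\phi$. Also, $k$ is at most the number of states.

Let $P_0$ be the pair distribution with $\varphi$ replaced by $0$. The mean of a query under $P_0$, minus its mean under $P_t$, has the form
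$$\frac1{n+2}\sum_{j=0}^n\mathbb E_x[\varphi(t(x)-j)\,q_j(x)],$$
where $|q_j|\le1$ and $q_j$ does not depend on $w$. Now
$$e^{\mathrm i\omega t(x)}=\prod_{i=1}^n\Big(\frac{e^{\mathrm i\omega}+1}2+\frac{e^{\mathrm i\omega}-1}2\,w_ix_i\Big),$$
and both coefficients have modulus at most $\sqrt3/2$. By Parseval's identity and the triangle inequality, the difference has mean square at most $(3/4)^n$ over uniform $w$. Fix the algorithm's coins. By Chebyshev's inequality and a union bound, all its queries can be answered from $P_0$ for all but a $(3/4)^{n/4}$ fraction of $w$.

The classifier $g$ produced from those answers does not depend on $w$. On the level $j=(n+1)/2$ the label is $\mathrm{sign}(w\cdot x)$. Every Fourier coefficient of majority has modulus at most $n^{-1/2}$, so the correlation of $g$ with this label has mean square at most $1/n$. With probability at least $1-4/n$, then, $g$ errs on at least a quarter of the level. □

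### 4.3 Alternative Adaptation Algorithms

Blum and Mansour [6] need only one label, while we use polynomially many source labels. In exchange, we drop their margin, centering and weak dependence conditions. Cai et al. [8] allow a much noisier source than we do, but take the solution of their consistency objective as given.

Several of our ingredients are borrowed. Contrasting true and independent pairs, and representing points through landmarks, follow Tosh et al. [19]. The update for $c$ is the usual regularity or multicalibration argument [20, 14]. Labeling by a minimum cut is due to Blum and Chawla [5], and rounding through sampled neighbors is familiar from property testing [12]. The use of Forster transforms in place of a margin follows [10] and the work cited there. Lemma 9 below is a form of dependent random choice [11]. The new step is Lemma 3, together with the tests that make it true.

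## 5 Conclusion

When one halfspace labels both domains and agreeing views connect the target to the source, weights for novel features can be learned in time polynomial in the input dimension, the coupling dimension, the inverse conductance and the inverse error. No margin, independence or given projection is needed. Two questions remain open here: whether the polynomial can be made practical, and whether the result extends to general multiclass linear classifiers.

## A Appendix

This appendix proves Lemma 3. Fix a balanced score $c$.

### A.1 Notation

Functions are defined on the support of $\mu$, and inner products and norms are taken with respect to $\mu$. A kernel acts by $(Gp)(x)=\mathbb E_{y\sim\mu}G(x,y)p(y)$. A function acts by multiplication.

The letter $C$ denotes an absolute constant that may change from line to line and never depends on $C_0$. A quantity is *bounded* if its absolute value is always at most $L^C$, and *negligible* if it is at most $L^C\tau^{1/C}$. For random numbers, $a\approx b$ means that $\mathbb E|a-b|$ is negligible. For random functions, it means that $\mathbb E\|a-b\|_1$ is negligible. The proof has a fixed number of steps, so a large enough $C_0$ makes each negligible quantity in it at most $1/L$.

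Consider a normalizer $\psi$ built from $(V,T)$. On $V$, the functional $\beta\cdot x$ is nonzero, so it is a positive multiple of $w\cdot Tx$ for a unit vector $w$. Put $A_\psi=w\cdot\psi$, or $A_\psi=0$ if $\psi=0$. Then $|A_\psi|\le1$ and $fA_\psi\ge0$ everywhere.

If $\psi$ is built on $B$, then
$$\mathbb E_\psi\langle1_B,A_\psi^2\rangle\ge\frac{\mu(B)}{2d}-\tau.\tag{3}$$
Indeed, when the Forster algorithm succeeds, the sample average of $1_BA_\psi^2$ is at least the sample frequency of $B$ divided by $2d$. Each superlevel set of $1_BA_\psi^2$ is the intersection of $B$, a subspace and a quadratic threshold set. These sets have VC dimension $O(d^2)$, so $O(d^2/\tau^2)$ points make the expected uniform deviation at most $\tau/2$.

For a normalizer built on a random window, define
$$A=\mathbb EA_\psi,\qquad W=\mathbb EA_\psi^2.$$
Then $A=f|A|$ and $0\le W\le|A|\le1$. Define the symmetric nonnegative kernels
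$$K(x,x')=G(x,x')\,\frac{1-c(x,x')}{c(x,x')}\,\frac{P(x,x')}{\mu(x)\mu(x')},\qquad M=|A|\,K\,|A|.$$
Assumption 1 gives $M=AKA$. Since $M1\le K1\le L$, the operator $M$ has norm at most $L$ on both $L_1$ and $L_\infty$.

### A.2 Two Lemmas

**Lemma 8.** *(Comparison) Let $B,B'$ be independent windows of fixed types, with at most two landmarks each. Let $a\in[0,1]$ be any random variable, possibly dependent on their landmarks. Then*

*(i) $\langle A1_B,GA1_{B'}\rangle\approx\langle1_B,M1_{B'}\rangle$;*

*(ii) $\mathbb E[a\langle1_B,G1_{B'}\rangle]\le L^C\big(\mathbb E[a\langle1_B,M1_{B'}\rangle]+\tau\big)^{1/4}$.*

*Proof.* The inner product of $R_c(\Xi)$ with the unit vector $(w,0)\otimes(w',0)$ is
$$\frac1{2L}\langle A_\psi1_B,(K-G)A_{\psi'}1_{B'}\rangle.$$
Average over $\psi$ and $\psi'$. Each pair of types has probability $1/25$, so balance gives $\mathbb E|\langle A1_B,(K-G)A1_{B'}\rangle|\le50L\tau$. This proves (i).

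The vector $(0,w\otimes w)\otimes(0,w'\otimes w')$ gives the same bound with $W$ in place of $A$. Since $WKW\le M$ entrywise,
$$\mathbb E[a\langle W1_B,GW1_{B'}\rangle]\le\mathbb E[a\langle1_B,M1_{B'}\rangle]+50L\tau.\tag{4}$$

It remains to remove the factors $W$. Let $\tilde B$ be a window of any fixed type, and let $b\in[0,1]$ be jointly distributed with it. Build $\psi$ on $\tilde B$ from fresh samples, and put $q=\mathbb E[b1_{\tilde B}A_\psi^2]$. Pointwise, $q\le\mathbb E[b1_{\tilde B}]$ and $q\le5W$. Hence $\|q\|_1^2\le\|q\|_2^2\le5\,\mathbb E[b\langle1_{\tilde B},W\rangle]$. With (3), this gives
$$\mathbb E[b\,\mu(\tilde B)]\le2d\Big(\sqrt{5\,\mathbb E[b\langle1_{\tilde B},W\rangle]}+\tau\Big).\tag{5}$$

For functions $p$ and $0\le\rho\le1$, we have
$$\langle p1_B,G\rho1_{B'}\rangle=\mathbb E_y[\rho(y)1_{B'}(y)\langle1_{B\cap N(y)},p\rangle].$$
The set $B\cap N(y)$ is a window with one more landmark. If $B$ is an anchor, it is instead $B$ or empty, and we absorb that indicator into $b$. So (5) yields
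$$\mathbb E[a\langle1_B,G\rho1_{B'}\rangle]\le2d\Big(\sqrt{5\,\mathbb E[a\langle W1_B,G\rho1_{B'}\rangle]}+\tau\Big).$$
Apply this with $\rho=W$, and then with $B,B'$ exchanged and $\rho=1$. Together with (4), this proves (ii). □

From now on, $z,z'\sim\mu$ are independent, and $I,I'$ denote multiplication by the indicators of $N(z),N(z')$. Call a random function *smooth* if it has one of the forms
$$Gb,\qquad IGb,\qquad I'Gb,\qquad(Gb)(Gb'),\qquad1_{\{o_\pm\}},$$
where the coefficient functions $b,b'$ are bounded and may depend on $z,z'$. Since $Gb=\mathbb E_y[b(y)1_{N(y)}]$, a smooth function is an average of window indicators with bounded weights.

Let $p,q$ be smooth, and suppose that they do not both use $I$ or both use $I'$ in these forms. Lemma 8(i) then gives
$$\langle Ap,GAq\rangle\approx\langle p,Mq\rangle.\tag{6}$$
If their coefficients are nonnegative and $a(z,z')\in[0,1]$, Lemma 8(ii) gives
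$$\mathbb E[a\langle p,Gq\rangle]\le L^C\big(\mathbb E[a\langle p,Mq\rangle]+\tau\big)^{1/4}.\tag{7}$$

**Lemma 9.** *(Common Neighbors) Let $j\le3$, and let $q_1,\dots,q_j$ be bounded nonnegative functions that depend on $z$ and vanish outside $N(z)$. Then*
$$\Big(\mathbb E\prod_i\|q_i\|_1\Big)^2\le L^C\,\mathbb E\Big\langle1,\prod_iGq_i\Big\rangle.$$

*Proof.* For independent $x_1,\dots,x_j\sim\mu$, let $F=\mathbb E_z\prod_iq_i(x_i)$ and $m=\mu(\bigcap_iN(x_i))$. The product vanishes unless $z$ is a common neighbor of the $x_i$, so $F\le L^Cm$. Thus $(\mathbb EF)^2\le\mathbb EF^2\le L^C\,\mathbb E[Fm]$, which is the claim. □

### A.3 Proof of Lemma 3

**Step 1: most neighborhoods have a large Perron eigenvalue.** Let $S=IGMI$. Its kernel takes values in $[0,L]$. Let $\lambda=\lambda(z)\le L$ be its spectral radius. For a threshold $\lambda_0\le1$, let $\chi(z)=\mathbf 1[\lambda<\lambda_0]$. The squared moduli of the eigenvalues of $S$ sum to at most its squared Hilbert–Schmidt norm, so
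$$\mathbb E[\chi\operatorname{tr}S^3]\le\lambda_0L^2.$$

For $M_1,M_2,M_3\in\{M,G\}$,
$$\operatorname{tr}(IGM_1\,IGM_2\,IGM_3)=\mathbb E_{y,y'}\big[\Gamma(y',y)\,\langle1_{N(y)},M_21_{N(z)\cap N(y')}\rangle\big],$$
where $\Gamma=M_3IGM_1I$ has a kernel with values in $[0,L^2]$. By cyclicity of the trace, Lemma 8(ii) lets us replace the three copies of $M$ by $G$, one at a time. This gives
$$\mathbb E[\chi\operatorname{tr}(IG^2I)^3]\le L^C(\lambda_0+\tau)^{1/64}.$$

The operator $IG^2I$ is positive semidefinite, so $\operatorname{tr}(IG^2I)^3\ge\|G1_{N(z)}\|_2^6\ge\|G1_{N(z)}\|_1^6$. Also,
$$\mathbb E[\chi\|G1_{N(z)}\|_1]=\langle G\chi,G1\rangle\ge\|G\chi\|_2^2\ge\langle\chi,G1\rangle^2.$$
By Jensen's inequality, $\langle\chi,G1\rangle^{12}\le L^C(\lambda_0+\tau)^{1/64}$. We can therefore fix $\lambda_0=L^{-C}$ so that, whenever $\tau\le\lambda_0$,
$$\langle\chi,G1\rangle\le1/L.\tag{8}$$

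If $\chi(z)=0$, the Perron–Frobenius theorem gives $u=u_z\ge0$ with $\|u\|_1=1$ and
$$IGMu=\lambda u.\tag{9}$$
If $\chi(z)=1$, set $u=0$ and reset $\lambda=1$, so that (9) still holds. In both cases $u$ vanishes outside $N(z)$, and $u\le L/\lambda_0$. So $u=IG(Mu/\lambda)$ is smooth, with a nonnegative coefficient.

**Step 2: each neighborhood has a sign.** Let $v=GAu$. It is smooth, and $|v|\le1$. Apply (6) to $Gb$ and $u$, where $b$ is the sign of $GAv-GMu$. This gives $GAv\approx GMu$, so by (9),
$$IGAv\approx\lambda u.\tag{10}$$
Apply (6) in the same way to $IGb$ and $v$, where $b$ is now the sign of $GAIGAv-GIMv$. With (10), this gives
$$GIMv\approx GAIGAv\approx\lambda v.$$

Write $v=v^+-v^-$ for the positive and negative parts. Let $h_\pm=IMv^\pm$ and $p_\pm=Gh_\pm$, all of which lie in $[0,L]$. We have just shown that $p_+-p_-\approx\lambda v$. By symmetry of $G$ and $M$, and by (9),
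$$\langle Mu,p_++p_-\rangle=\langle IGMu,M|v|\rangle=\langle Mu,\lambda|v|\rangle\approx\langle Mu,|p_+-p_-|\rangle.$$
Hence $\langle Mu,\min(p_+,p_-)\rangle\approx0$, and so $\langle u,M(p_+p_-)\rangle\approx0$. By (7),
$$\langle1,(Gu)(Gh_+)(Gh_-)\rangle=\langle u,G(p_+p_-)\rangle\approx0.$$
Lemma 9 now gives $\|h_+\|_1\|h_-\|_1\approx0$, because $\|u\|_1=1$ unless $h_\pm=0$.

Choose $s=s(z)\in\{+,-\}$ with $\|h_s\|_1\ge\|h_{-s}\|_1$. Then $p_{-s}\approx0$. With the bounded function $r=p_s/\lambda\ge0$, we obtain
$$v\approx s\,r.\tag{11}$$

**Step 3: opposite signs are not adjacent.** Let $(u',v',r',s')$ be the objects of Steps 1 and 2 for $z'$. Alternatively, fix a sign $s'$ and take $u'=1_{\{o_{s'}\}}$, $v'=GAu'$ and $r'=G|A|u'$. In either case $u'$ is smooth and $v'\approx s'r'$. Using (6), (10), (6) and (11) in turn,
$$\begin{aligned}\lambda\langle u,Mu'\rangle&\approx\langle\lambda u,Av'\rangle\approx\langle IGAv,Av'\rangle=\langle Av,GAIv'\rangle\\&\approx\langle v,MIv'\rangle\approx ss'\langle r,MIr'\rangle.\end{aligned}$$
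The first expression is nonnegative, and the last is nonpositive when $s\ne s'$. Hence $\mathbf 1[s\ne s']\langle u,Mu'\rangle\approx0$. By (7), $\mathbf 1[s\ne s']\langle u,Gu'\rangle\approx0$.

No true pair joins the two anchors, so (7) also gives $\langle1_{\{o_+\}},G1_{\{o_-\}}\rangle\approx0$. Define
$$U_\pm=\mathbb E_z\big[\mathbf 1[s(z)=\pm]\,u_z\big]+1_{\{o_\pm\}}.$$
All four terms in the expansion of $\langle U_+,GU_-\rangle$ are negligible, so
$$\langle U_+,GU_-\rangle\approx0.\tag{12}$$

**Step 4: the Perron vectors cover the graph.** For $\theta\le1$, let $D=\{x:\mathbb E_zu_z(x)<\theta\}$. By (9),
$$\mathbb E\langle GI1_D,Mu\rangle=\mathbb E[\lambda\langle1_D,u\rangle]\le L\theta.$$
By (7), $\mathbb E\langle GI1_D,Gu\rangle\le L^C(\theta+\tau)^{1/4}$. Lemma 9, applied to $I1_D$ and $u$, gives
$$\langle1-\chi,G1_D\rangle=\mathbb E\big[\|I1_D\|_1\|u\|_1\big]\le L^C(\theta+\tau)^{1/8}.$$
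Fix $\theta=L^{-C}$ so that this is at most $1/L$ whenever $\tau\le\theta$. With (8), we get $\langle1,G1_D\rangle\le2/L$.

Finally, put $\sigma(o_\pm)=\pm1$. Elsewhere, let $\sigma(x)=+1$ exactly when $U_+(x)\ge U_-(x)$. Every $x\notin D$ has $U_{\sigma(x)}(x)\ge\theta/2$. Therefore
$$\mathrm{cut}(\sigma)\le2\langle1,G1_D\rangle+\frac8{\theta^2}\langle U_+,GU_-\rangle.$$
The first term is at most $4/L$. The second is negligible by (12), so it is at most $1/L$ once $C_0$ is large enough. □
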